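# Semi-Cyclic Gradient Descent with the Best Nonnegative Learning Rates: A Tight Rate under Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-cyclic gradient descent (SCGD) passes one model through $n$ devices in a fixed order, and each device takes $E$ local steps. With the usual learning rates, the squared error after $K$ cycles is of order $1/K^2$, however large $n$ and $E$ are. We determine the best worst-case rate of the last iterate over all predetermined nonnegative learning rates. For a strongly quasi-convex objective whose components have Lipschitz gradients and Lipschitz Hessians, this rate is

$$\Theta\Big(\frac1{K^4}+\frac1{(nEK)^2}\Big).$$

Here $n\ge3$, the condition number is at least 200, and $K$ exceeds a threshold. The threshold and the constants depend on the problem parameters, but not on $n$, $E$ or the dimension. The upper bound holds for every order and allows non-convex components. It uses positive learning rates that differ by at most a factor of three within a cycle. The lower bound holds already for convex quadratics in $\mathbb R^3$. Without the assumption on the Hessians, no such schedule improves on $1/K^2$.

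## 1 Introduction

In federated learning, devices often become available in a daily pattern that the server cannot change. [Eichner et al., 2019] showed that such a pattern can seriously harm gradient methods. [Ma, 2020] argued that a suitable learning rate repairs much of the damage, and proved that SCGD reaches squared error $\epsilon$ in $\mathcal O(n/\sqrt\epsilon)$ communication rounds. This leaves open how much of the cost of a fixed order the learning rate can remove.

Existing results suggest that little more is possible. For $E=1$, SCGD is the incremental gradient method, whose error is $\Omega(1/K^2)$ with any constant learning rate, even on quadratics ([Safran and Shamir, 2020], [Kim et al., 2025]). Faster rates have been obtained by changing the order: reshuffling it, reversing it, or choosing it from the gradients. None of these is available when the order is set by time zones.

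We show that, for components with Lipschitz Hessians, the learning rate alone can cancel the leading bias of every fixed order. We let it vary with the position in the cycle, as a sum of waves that travel against the order of the devices. The error becomes $\mathcal O(1/K^4+1/(nEK)^2)$, and we prove a matching lower bound. For fixed problem parameters, this has three consequences.

- SCGD needs $\Theta\big(n/\epsilon^{1/4}+1/(E\sqrt\epsilon)\big)$ rounds. Thus enough local steps improve the exponent of $\epsilon$.
- For $E=1$ and $K\ge n$, a worst-case fixed order attains $\mathcal O(1/(nK)^2)$. This is the best rate that any choice of permutations can give with a constant learning rate ([Cha et al., 2023]).
- If the order is drawn once at random and the minimizer is unique, the same schedule gives $\tilde{\mathcal O}(1/(nK^4))+\mathcal O(1/(nK)^2)$, up to a term exponentially small in $K$. For $\log n\ll K\ll n$, this is below the lower bound for random reshuffling with a constant learning rate.

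These results concern plain SCGD, whose only state is the current model. Methods that store gradients can converge linearly and are outside our lower bound.

**Structure of Report** Section 2 gives the setting, earlier work and the schedule. Section 3 states the main lemmas, derives the upper bounds and states the lower bound. Section 4 concludes. The remaining proofs are in Appendices A–D.

## 2 Setup and Related Works

We minimize $F(\theta)=\frac1n\sum_{i=1}^nf_i(\theta)$ over $\mathbb R^d$, where $n\ge2$ and $f_i$ is held by device $i$. A *list* is a permutation $(\xi_1,\dots,\xi_n)$ of the devices. Each visit is one communication round, so $K$ cycles take $T=nK$ rounds.

**Algorithm 1** Semi-Cyclic Gradient Descent

```
Input: initial model θ, list (ξ_1, ..., ξ_n), learning rates η_{k,i,j} ≥ 0.
for k from 0 to K-1 do
    for i from 1 to n do
        Send θ to device ξ_i.
        for j from 0 to E-1 do
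            θ ← θ - η_{k,i,j} ∇f_{ξ_i}(θ)
Output: the last iterate.
```

We write $\theta^0$ for the initial model and $\theta^K$ for the output. A *schedule* is an array $(\eta_{k,i,j})$ chosen in advance. It may depend on $n,E,K$ and the constants in Section 2.1, but not otherwise on the functions.

**Fixed Orders** The rate $\mathcal O(1/K^2)$ appears in [Gürbüzbalaban et al., 2019] for $E=1$ and in [Ma, 2020] for general $E$. The lower bounds of [Safran and Shamir, 2020] and [Kim et al., 2025] assume a constant learning rate. We know of no earlier nonnegative schedule that improves the exponent for a worst-case list uniformly in $n$.

**Changing Orders** Random reshuffling attains $\tilde{\mathcal O}(1/(nK)^2+1/(nK^3))$ under a Lipschitz Hessian ([Li, 2026]). This is tight for a constant learning rate ([Safran and Shamir, 2020]). With local steps and only Lipschitz gradients, [Li and Lyu, 2025] obtain a tight heterogeneity term $1/(nK^2)$ for a constant learning rate. Orders chosen from the gradients give $\tilde{\mathcal O}(1/(nK)^2)$ ([Lu et al., 2022]). See [Emmanouilidis, 2027] for a survey.

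The closest work is FlipFlop ([Rajput et al., 2022]), which reverses the list in every other cycle. On quadratics it gives $\tilde{\mathcal O}(1/(nK)^2+1/K^3)$ for an arbitrary list and $\tilde{\mathcal O}(1/(nK)^2+1/(nK^4))$ for a random one. Reversal also gives fourth-order squared errors when combined with extragradient and anchoring ([Chae et al., 2024]) or with momentum ([Shaw and Whalley, 2025]). Under a forced cyclic order, one reversed pass costs about $n$ cycles, so these bounds do not carry over uniformly in $n$.

**Splitting and Control** Cancellation by reversal goes back to [Strang, 1968]. We instead cancel commutators using sinusoids with distinct frequencies, an idea from geometric control ([Murray and Sastry, 1993], [Liu, 1997]). The difficulty here is to cancel all $\binom n2$ commutators with positive rates, in a number of cycles that may be far smaller than $n$. Our lower bound is related to the order barrier for positive splitting methods ([Sheng, 1989], [Suzuki, 1991]). That barrier concerns the approximation of a flow with small steps, whereas we require only an accurate endpoint and allow steps of any size.

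### 2.1 Assumptions

Let $\Theta^*$ be the nonempty set of minimizers and let $\mathrm{dist}(\theta)$ be the distance to it. The first three assumptions follow [Ma, 2020].

**Assumption 2.1** ($\mu$-strong quasi-convexity). *For every $\theta$, with nearest point $\theta^*\in\Theta^*$,*
$$F(\theta^*)-F(\theta)\ge\langle\nabla F(\theta),\theta^*-\theta\rangle+\tfrac\mu2\|\theta-\theta^*\|^2 .$$

**Assumption 2.2** (Lipschitz gradients). *Every $\nabla f_i$ is $L$-Lipschitz, where $L\ge\mu>0$.*

**Assumption 2.3** (Finite gradient noise). *For every $\theta^*\in\Theta^*$, $\frac1n\sum_i\|\nabla f_i(\theta^*)\|^2\le\sigma^2$.*

**Assumption 2.4** (Lipschitz Hessians). *Every $\nabla^2f_i$ exists and is $H$-Lipschitz in operator norm.*

The last assumption holds for linear and logistic regression. Theorem 3.6(b) shows that it cannot simply be dropped. We write
$$\kappa=L/\mu,\qquad\chi=1+H\sigma/L^2,$$
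and assume $\mathrm{dist}(\theta^0)\le D$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.2 The Modulated Learning Rate

The schedule consists of *blocks*. We define a block of $r\ge2$ cycles, indexed by $k=0,\dots,r-1$.

**Waves** Place position $i$ at $\tau_i=(i-1)/n$ and set $\Lambda=\min\{\lceil\log_2n\rceil,\lfloor\log_2r\rfloor\}$. We use one wave for each dyadic interval $I=[a_I,a_I+2^{-\ell})\subseteq[0,1)$ of level $\ell\in\{0,\dots,\Lambda-1\}$. Its frequency $\omega_I$ and amplitude $R_I>0$ are given by

$$\nu_\ell=\min\{2\ell+1,\,2(\Lambda-\ell)\},\qquad \omega_I=\Big(\nu_\ell+8+\frac{a_I}2\Big)^{-4},\qquad R_I^2\sin\omega_I=\prod_{J\supsetneq I}\Big(1+\tan\frac{\omega_J}2\Big).\tag1$$

The $\nu_\ell$ are distinct positive integers, so all frequencies are distinct. Let $\phi_I(i)$ be $0$ if $\tau_i$ is in the left half of $I$, and $\pi/2$ if it is in the right half. Set

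$$u_k(i)=\sum_{I\ni\tau_i}R_I\cos\big(\omega_Ik+\phi_I(i)\big),\qquad\bar R=\sum_\ell\ \max_{I\text{ of level }\ell}R_I .$$

**Envelope** Let $h_k=\frac{6k(r-k)}{r(r^2-1)}$ for $0\le k\le r$, and $h_k=0$ otherwise. Then $\sum_kh_k=1$. Define

$$U_k(i)=h_ku_k(i),\qquad b_k=\max\{h_k,\,24\bar R/r^2\},$$

$$w_k(i)=b_k+U_{k+1}(i)-U_k(i),\qquad \eta_{k,i,j}=\frac{w_k(i)}{nEL}.\tag2$$

Since $U_0=U_r=0$, all devices receive the same total learning rate in a block. We denote by $\Phi_r(\theta)$ the output of a block started at $\theta$.

The wave on $I$ makes the right half of $I$ run ahead of the left half. This offsets the fact that the left half is always visited first.

## 3 Main Results

### 3.1 Main Lemmas

The leading bias produced in cycle $k$ is described by

$$M_k(i,j)=\tfrac12\,w_k(i)\big[U_k(j)+U_{k+1}(j)+\operatorname{sgn}(i-j)\,w_k(j)\big],\qquad\operatorname{sgn}0=0.$$

For unmodulated rates $w_k=1/r$, the sum $\sum_kM_k(i,j)$ has size $1/(2r)$ whenever $i\ne j$. The first lemma shows that (2) gains another factor $1/r$ on average.

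Call a sequence $(q_k)_{k\in\mathbb Z}$ of numbers or matrices *slow* if its terms, first differences and second differences have norms at most $1$, $1/r$ and $1/r^2$, respectively.

**Lemma 3.1** (Cancellation). *For all $n,r\ge2$, the following hold.*

*(a) We have $b_k/2\le w_k(i)\le3b_k/2$. Also $b_k\le C/r$, $\sum_{k=0}^{r-1}(b_k-h_k)\le C/r$ and $|U_k(i)|\le C\log^3r/r$.*

*(b) There is a symmetric array $N$, with $0\le N(i,j)\le Cr$ and $\frac1n\sum_jN(i,j)\le C$, such that for all $i,j$ and every slow sequence $q$,*

$$\Big\|\sum_{k=0}^{r-1}q_kU_k(i)U_k(j)\Big\|\le\frac{CN(i,j)}r,\qquad\Big\|\sum_{k=0}^{r-1}q_kM_k(i,j)\Big\|\le\frac{CN(i,j)}{r^2}.\tag3$$

*Proof.* See Appendix A. □

**Lemma 3.2** (Bias of a block). *Under Assumptions 2.2–2.4, fix $\theta^*\in\Theta^*$. For every list,*

$$\|\Phi_r(\theta^*)-\theta^*\|\le\frac{C\sigma}L\Big(\frac\chi{r^2}+\frac1{nEr}\Big).\tag4$$

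*For a uniformly random list,*

$$\big(\mathbb E\|\Phi_r(\theta^*)-\theta^*\|^2\big)^{1/2}\le\frac{C\sigma}L\Big(\frac{\chi\log^3r}{\sqrt n\,r^2}+\frac1{nr}\Big).\tag5$$

*Proof.* See Appendix B. □

**Lemma 3.3** (Contraction of a block). *Under Assumptions 2.1–2.4, there is an integer $r_0\le C\chi\kappa\log^3(2\chi\kappa)$, depending only on $\chi$ and $\kappa$, with the following property. For every $r\ge r_0$, every list, and every $\theta$ with nearest minimizer $\theta^*$,*

$$\mathrm{dist}(\Phi_r(\theta))\le\Big(1-\frac1{4\kappa}\Big)\mathrm{dist}(\theta)+\|\Phi_r(\theta^*)-\theta^*\|.$$

*Proof.* See Appendix C. □

### 3.2 Non-Asymptotic Analysis with Modulated Learning Rate

Let $B=\lceil12\kappa\rceil$ and $K_0=4Br_0$. For $K\ge K_0$, the full schedule is as follows.

- Stage $0$ has $\lfloor K/(2r_0)\rfloor$ blocks of length $r_0$.
- Stage $s=1,\dots,S$ has $B$ blocks of length $2^sr_0$. Here $S\ge1$ is the largest integer for which these stages use at most $K/2$ cycles in total.
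- Any remaining cycles are used to lengthen the last block.

By Lemma 3.1(a), all rates are positive, and two rates in the same cycle differ by at most a factor of three.

**Theorem 3.4.** *Under Assumptions 2.1–2.4, for all $n\ge2$, $E\ge1$, $K\ge K_0$ and every list, SCGD with this schedule satisfies*

$$\mathrm{dist}(\theta^K)\le De^{-K/K_0}+\frac{C\sigma}\mu\Big(\frac{\chi\kappa^2}{K^2}+\frac\kappa{nEK}\Big).$$

*Proof.* Let $\varepsilon(r)$ be the right side of (4). It is decreasing and satisfies $\varepsilon(r)\le4\varepsilon(2r)$. Let $D_s$ be the distance after stage $s$. Since $(1-\frac1{4\kappa})^B\le e^{-3}<\frac1{16}$, Lemmas 3.2 and 3.3 give

$$D_0\le De^{-K/K_0}+4\kappa\varepsilon(r_0),\qquad D_s\le\tfrac1{16}D_{s-1}+4\kappa\varepsilon(2^sr_0).$$

Therefore

$$D_S\le De^{-K/K_0}+4\kappa\varepsilon(2^Sr_0)\sum_{s=0}^S4^{s-S}.$$

The maximality of $S$ implies $2^Sr_0>K/(8B)$, which gives the claim. □

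**Theorem 3.5.** *In the setting of Theorem 3.4, suppose that the minimizer is unique and that the list is drawn once, uniformly at random. Then the same schedule also satisfies*

$$\big(\mathbb E\,\mathrm{dist}^2(\theta^K)\big)^{1/2}\le De^{-K/K_0}+\frac{C\sigma}\mu\Big(\frac{\chi\kappa^2\log^3K}{\sqrt n\,K^2}+\frac\kappa{nK}\Big).$$

*Proof.* Lemma 3.3 holds for each list, and now $\theta^*$ does not depend on the list. By Minkowski's inequality, the preceding recursion holds for root mean squares. We take $\varepsilon(r)$ to be the right side of (5), with $\log K$ in place of $\log r$. □

**Remark.** Theorem 3.5 matches the rate of single-shuffle FlipFlop, without reversing the list and without restricting to quadratics. With a constant learning rate, a single shuffle has squared error $\Omega(1/(nK^2))$ ([Safran and Shamir, 2020]).

### 3.3 Lower Bound for All Nonnegative Learning Rates

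In the next theorem the rates may be arbitrarily large, may vanish, and may change at every local step.

**Theorem 3.6.** *Let $n\ge3$, $E,K\ge1$, $L\ge200\mu$ and $\sigma,D>0$. Fix any list and any nonnegative schedule.*

*(a) There are convex quadratic components on $\mathbb R^3$ satisfying Assumptions 2.1–2.4 with $H=0$, and an initial point with $\mathrm{dist}(\theta^0)\le D$, such that*

$$\mathrm{dist}(\theta^K)\ge c\min\Big\{D,\frac\sigma\mu\Big\}\Big(\frac1{K^2}+\frac1{nEK}\Big).$$

*(b) There are convex components on $\mathbb R^3$ satisfying Assumptions 2.1–2.3, and an initial point with $\mathrm{dist}(\theta^0)\le D$, such that*

$$\mathrm{dist}(\theta^K)\ge c\min\Big\{D,\frac\sigma\mu\Big\}\frac1K .$$

*In each part, a single instance works for all rates in $[0,1/L]$. For such rates the bounds therefore also cover randomized and adaptive choices.*

*Proof.* See Appendix D. □

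Theorems 3.4 and 3.6(a) give the main conclusion.

**Corollary 3.7.** *Fix $L\ge200\mu$, $H\ge0$ and $\sigma,D>0$. Uniformly in $n\ge3$, $E\ge1$ and $K\ge K_0$,*

$$\inf_{\text{nonnegative schedules}}\ \sup_{\text{instances}}\ \mathrm{dist}^2(\theta^K)=\Theta\Big(\frac1{K^4}+\frac1{(nEK)^2}\Big).$$

*The supremum is over all dimensions, all lists, all components satisfying Assumptions 2.1–2.4, and all initial points with $\mathrm{dist}(\theta^0)\le D$.*

**$\epsilon$-Time Complexity** For small $\epsilon$, the number of rounds needed for squared error $\epsilon$ is

$$T=\Theta\Big(\frac n{\epsilon^{1/4}}+\frac1{E\sqrt\epsilon}\Big).$$

By Theorem 3.6(b), the order $n/\sqrt\epsilon$ obtained in [Ma, 2020] cannot be improved under Assumptions 2.1–2.3 alone.

**Choice of $E$** Local steps reduce the worst-case error until $E$ is of order $\max\{1,K/n\}$. Beyond that point they change only the constant.

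## 4 Conclusion

We summarize the results for the last iterate of SCGD.

- First, with Lipschitz Hessians, a positive schedule that does not depend on the data gives squared error $\mathcal O(1/K^4+1/(nEK)^2)$ for every fixed order.
- Second, no predetermined nonnegative schedule has a better worst-case dependence on $n$, $E$ and $K$, for $n\ge3$ and $\kappa\ge200$.
- Third, with only Lipschitz gradients, the rate $1/K^2$ cannot be improved.

We have not determined the optimal dependence on $\kappa$, or the optimal rate for a random list. The absolute constants in our construction are large, and we make no empirical claim about its performance at small $K$.

## A Proof of Lemma 3.1

We repeatedly use that any fixed power of $\Lambda$ is at most $C2^\Lambda\le Cr$.

**Sizes.** The $\nu_\ell$ are distinct, so the product in (1) lies in $[1,2]$. Hence $1\le R_I\le C\nu_\ell^2$ and $\bar R\le C\Lambda^3$. Moreover,

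$$|u_{k+1}(i)-u_k(i)|\le\sum_{I\ni\tau_i}2R_I\sin\frac{\omega_I}2\le\sum_{I\ni\tau_i}2\sqrt{\omega_I}\le2\sum_{\nu\ge1}(\nu+8)^{-2}\le\frac14 .$$

Since $|h_{k+1}-h_k|\le6/r^2$, we get

$$|U_{k+1}(i)-U_k(i)|\le h_k/4+6\bar R/r^2\le b_k/2.$$

Also $h_k\le C/r$ and $h_k\ge3\min\{k,r-k\}/r^2$. Thus $b_k\ne h_k$ in at most $C\bar R$ cycles, and in those cycles $b_k=24\bar R/r^2$. Part (a) follows.

**Separation of frequencies.** Let each of $\alpha_k(\cdot)$ and $\beta_k(\cdot)$ be one of the arrays $1$, $u_k(\cdot)$, $u_{k+1}(\cdot)$. The product $\alpha_k(i)\beta_k(j)$ is a finite sum of exponentials $e^{\mathrm i\omega k}$ with $|\omega|\le1$. Write $\operatorname{Av}[\alpha(i)\beta(j)]$ for its constant term. Since the frequencies are distinct,

$$\big|\operatorname{Av}[\alpha(i)\beta(j)]\big|\le N_1(i,j):=1+\sum_{I\ni\tau_i,\tau_j}R_I^2 .$$

An interval of level $\ell<\Lambda$ contains at most $2n2^{-\ell}$ positions. Because $\nu_\ell\le2\ell+1$, the row averages of $N_1$ are at most $1+C\sum_\ell\nu_\ell^42^{-\ell}\le C$. Its entries are at most $C\Lambda^5\le Cr$.

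The nonzero frequencies in the product are of two kinds.

- Differences $\pm(\omega_I-\omega_J)$, where $I\ni\tau_i$ and $J\ni\tau_j$ are distinct intervals of the same level $\ell$. If $|a_I-a_J|=m2^{-\ell}$, the frequency has size at least $cm2^{-\ell}\nu_\ell^{-5}$. Its coefficient has size at most $C\nu_\ell^4$.
- Single frequencies, sums of two frequencies, and differences between distinct levels. These have size at least $c\Lambda^{-5}$. Their coefficients have total size at most $C\Lambda^6$.

For a finitely supported sequence $z$, put $V(z)=\sum_k\|z_{k+1}-2z_k+z_{k-1}\|$. Two summations by parts give $\|\sum_kz_ke^{\mathrm i\omega k}\|\le CV(z)/\omega^2$. Therefore

$$\Big\|\sum_kz_k\big(\alpha_k(i)\beta_k(j)-\operatorname{Av}[\alpha(i)\beta(j)]\big)\Big\|\le CV(z)\Gamma(i,j),\tag6$$

where

$$\Gamma(i,j)=\Lambda^{16}+\sum_{\ell:\,m_\ell\ne0}\frac{\nu_\ell^{14}4^\ell}{m_\ell^2}.$$

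Here $m_\ell2^{-\ell}$ is the distance between the left endpoints of the level-$\ell$ intervals containing $\tau_i$ and $\tau_j$. Because $\nu_\ell\le2(\Lambda-\ell)$, the row averages of $\Gamma$ are at most

$$\Lambda^{16}+C\sum_\ell(\Lambda-\ell)^{14}2^\ell\le C2^\Lambda\le Cr.$$

In the same way, its entries are at most $C4^\Lambda\le Cr^2$.

Let $N_2(i,j)=r$ if $i\ne j$ and $\tau_i,\tau_j$ lie in the same dyadic interval of level $\Lambda$, and let $N_2(i,j)=0$ otherwise. If $\Lambda=\lceil\log_2n\rceil$, then $N_2=0$. Otherwise $2^\Lambda>r/2$, and the row averages of $N_2$ are at most $2$. So

$$N=N_1+N_2+\Gamma/r$$

has the required bounds on its entries and row averages.

**Averaging.** Let $q$ be slow, and let $z_k$ be $q_k$ times one of $h_k^2$, $h_kh_{k+1}$, $h_{k+1}^2$. The second differences of $h$ are $\mathcal O(r^{-3})$, except at the two endpoints. Near those endpoints both $h$ and its second differences are $\mathcal O(r^{-2})$. So every second difference of $z$ is $\mathcal O(r^{-4})$, and $V(z)\le C/r^3$.

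The error in (6) is then at most $CN(i,j)/r^2$. Taking $\alpha_k=\beta_k=u_k$ and using $\sum_kh_k^2\le C/r$ proves the first inequality in (3).

For the second inequality we make three replacements in $\sum_kq_kM_k(i,j)$.

1. Replace $b_k$ by $h_k$. This affects at most $C\bar R$ terms, each by at most $C\bar R^3/r^4$. The total cost is at most $C/r^2$.
2. Expand the result into terms $z_k\alpha_k(i)\beta_k(j)$, and replace each $\alpha_k(i)\beta_k(j)$ by its constant term. By (6), the cost is at most $CN(i,j)/r^2$.
3. Replace $h_{k+1}$ by $h_k$. The cost is at most $CN_1(i,j)/r^2$.

What remains is $\bar M(i,j)\sum_kq_kh_k^2$. Writing $v_k=u_{k+1}-u_k$ and $\bar u_k=(u_k+u_{k+1})/2$, we have

$$\bar M(i,j)=\operatorname{Av}[v(i)\bar u(j)]+\tfrac12\operatorname{sgn}(i-j)\big(1+\operatorname{Av}[v(i)v(j)]\big).$$

**Exact cancellation.** The product formulas for sine and cosine give

$$\operatorname{Av}[v(i)\bar u(j)]=-\frac12\sum_{J\ni\tau_i,\tau_j}R_J^2\sin\omega_J\,\sin\big(\phi_J(i)-\phi_J(j)\big),$$

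$$\operatorname{Av}[v(i)v(j)]=\sum_{J\ni\tau_i,\tau_j}R_J^2\sin\omega_J\tan\frac{\omega_J}2\,\cos\big(\phi_J(i)-\phi_J(j)\big).$$

In particular, $\bar M$ is antisymmetric. Suppose that $i>j$ and that $\tau_i,\tau_j$ lie in different intervals of level $\Lambda$. Let $I$ be the smallest dyadic interval containing both. The phase difference is $\pi/2$ on $I$ and zero on every $J\supsetneq I$. Hence

$$2\bar M(i,j)=-R_I^2\sin\omega_I+1+\sum_{J\supsetneq I}R_J^2\sin\omega_J\tan\frac{\omega_J}2=0,$$

because the sum telescopes by (1).

For two positions in the same interval of level $\Lambda$, all phase differences vanish and $|\bar M(i,j)|\le1$. Thus $|\bar M|\le N_2/r$ everywhere. The remaining term is at most $CN_2(i,j)/r^2$, which completes the proof. □

## B Proof of Lemma 3.2

Dividing the components by $L$ and translating, we may assume $L=1$ and $\theta^*=0$. Then $\chi=1+H\sigma$. Put

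$$g_i=\nabla f_{\xi_i}(0),\qquad A_i=\nabla^2f_{\xi_i}(0),\qquad A=\frac1n\sum_iA_i .$$

We have $\sum_ig_i=0$, $\|A_i\|\le1$ and $0\preceq A\preceq\mathrm{Id}$.

Index the individual steps of the block by $t$, with position $i_t$, rate $\eta_t$ and iterate $x_t$, where $x_0=0$. By Lemma 3.1(a), the rates sum to at most $C/r$ in a cycle and to at most $C$ in the block.

**Size of the excursion.** Define

$$S_t=\sum_{s<t}\eta_sg_{i_s},\qquad y_t=x_t+S_t,\qquad Q=\sum_t\eta_t\|S_t\|^2 .$$

At the start of cycle $k$, $S_t$ equals $G_k:=\frac1n\sum_iU_k(i)g_i$. During a cycle it changes by at most $C\sigma/r$. By (3) and the symmetry of $N$,

$$\sum_k\|G_k\|^2\le\frac C{rn^2}\sum_{i,j}N(i,j)\|g_i\|\|g_j\|\le\frac{C\sigma^2}r .\tag7$$

Hence $Q\le C\sigma^2/r^2$ for every list.

Since $\|y_{t+1}-y_t\|\le\eta_t\|x_t\|\le\eta_t(\|y_t\|+\|S_t\|)$, the Gronwall and Cauchy–Schwarz inequalities give

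$$\max_t\|y_t\|\le C\sqrt Q,\qquad\sum_t\eta_t\|x_t\|^2\le CQ,\qquad\sum_kd_k^2\le\frac{CQ}r .\tag8$$

Here $d_k=\sum_{t\in\text{cycle }k}\eta_t\|x_t\|$ bounds the movement of $y_t$ in cycle $k$.

**Expansion of a cycle.** Let $Y_k$ be the value of $y_t$ at the start of cycle $k$. Then $Y_0=0$, and $Y_r=\Phi_r(0)$ because $U_r=0$. Assumption 2.4 gives

$$y_{t+1}=y_t-\eta_tA_{i_t}y_t+\eta_tA_{i_t}S_t+\mathcal O(\eta_tH\|x_t\|^2).$$

Set $\mathcal A_k=\frac1n\sum_iU_k(i)A_i$ and $\Xi_k=\sum_{t\in\text{cycle }k}\eta_tA_{i_t}S_t$. Summing over a cycle,

$$Y_{k+1}=(\mathrm{Id}-h_kA)Y_k-(\mathcal A_{k+1}-\mathcal A_k)Y_k+\Xi_k+e_k,\tag9$$

where

$$\|e_k\|\le(b_k-h_k)\|Y_k\|+\frac{Cd_k}r+H\sum_{t\in\text{cycle }k}\eta_t\|x_t\|^2.$$

By (8), Lemma 3.1(a) and $\sqrt Q\le C\sigma/r$, we have $\sum_k\|e_k\|\le C\chi\sqrt Q/r$.

Let $P_k=\prod_{l\ge k}(\mathrm{Id}-h_lA)$. These matrices are symmetric, have norm at most one, and do not depend on the list. They satisfy $P_{k+1}-P_k=h_kAP_{k+1}$, so $(P_k)$ is slow up to an absolute factor. Unrolling (9) multiplies the last three terms of cycle $k$ by $P_{k+1}$.

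**The modulated Hessians.** Since $\mathcal A_0=\mathcal A_r=0$, summation by parts gives

$$\sum_{k=0}^{r-1}P_{k+1}(\mathcal A_{k+1}-\mathcal A_k)Y_k=-\sum_{k=1}^{r-1}\Big[P_k\mathcal A_k(Y_k-Y_{k-1})+h_kAP_{k+1}\mathcal A_kY_k\Big].\tag{10}$$

Fix a unit vector $p$. For all $i,j$, the sequence $\langle A_iP_kp,A_jP_kp\rangle$ is slow up to an absolute factor. As in (7), this gives

$$\sum_k\|\mathcal A_kP_kp\|^2\le\frac Cr,\qquad\text{and likewise}\qquad\sum_k\|\mathcal A_kP_{k+1}Ap\|^2\le\frac Cr .$$

Take the inner product of (10) with $p$ and apply Cauchy–Schwarz and (8). Each of the two sums is at most $C\sqrt Q/r$. Since $p$ is arbitrary,

$$\|\Phi_r(0)\|\le\Big\|\sum_kP_{k+1}\Xi_k\Big\|+\frac{C\chi\sqrt Q}r .$$

**The order bias.** In cycle $k$, the average of $S_t$ over the $E$ steps at position $i$ is

$$\frac1n\sum_j\Big[U_k(j)+\Big(\frac{1+\operatorname{sgn}(i-j)}2-\frac{\mathbf 1_{i=j}}{2E}\Big)w_k(j)\Big]g_j .$$

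We have $U_k(j)+w_k(j)/2=(U_k(j)+U_{k+1}(j)+b_k)/2$, and the term $b_k$ drops out because $\sum_jg_j=0$. Therefore

$$\Xi_k=\frac1{n^2}\sum_{i,j}M_k(i,j)A_ig_j-\frac1{2En^2}\sum_iw_k(i)^2A_ig_i .$$

Put $\mathcal M_{ij}=\sum_kP_{k+1}M_k(i,j)$ and $X=n^{-2}\sum_{i,j}\mathcal M_{ij}A_ig_j$. We have shown

$$\|\Phi_r(0)\|\le\|X\|+\frac{C\sigma}{nEr}+\frac{C\chi\sqrt Q}r .\tag{11}$$

By (3), $\|\mathcal M_{ij}\|\le CN(i,j)/r^2$, so $\|X\|\le C\sigma/r^2$. Together with $\sqrt Q\le C\sigma/r$, this proves (4).

**A random list.** For $j\ne l$ we have $\mathbb E[g_l\mid\xi_j]=-g_j/(n-1)$. Hence, for deterministic matrices $Z_j$,

$$\mathbb E\Big\|\sum_jZ_jg_j\Big\|^2\le2\sigma^2\sum_j\|Z_j\|^2.\tag{12}$$

Each $S_t$ is a combination of the $g_j$ with deterministic coefficients of size at most $C\log^3r/(nr)$. So $\mathbb EQ\le C\sigma^2\log^6r/(nr^2)$.

The matrices $\mathcal M_{ij}$ are also deterministic. Write $A_i=A+\tilde A_i$ and split $X$ into three parts.

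- The part containing $A$ has second moment at most $C\sigma^2/(nr^4)$, by (12) and the row bound on $N$.
- The part containing $\tilde A_i$ with $i=j$ has norm at most $C\sigma/(nr)$, since $N(i,i)\le Cr$.
- For the part containing $\tilde A_i$ with $i\ne j$, expand the squared norm over pairs $(i,j)$ and $(i',j')$. The terms with $\{i,j\}=\{i',j'\}$ contribute at most $C\sigma^2n^{-4}r^{-4}\sum_{i,j}N(i,j)^2\le C\sigma^2/(n^2r^3)$.

  In every other term, some position occurs exactly once. Condition on the devices at the other $m\le3$ positions. Both $\tilde A$ and $g$ sum to zero, so the conditional mean of the unconditioned factor is $-1/(n-m)$ times the sum of its values at those positions. The expectation of the term is thus at most $C\sigma^2\|\mathcal M_{ij}\|\|\mathcal M_{i'j'}\|/n^5$ in absolute value. These terms contribute at most $C\sigma^2/(nr^4)$.

Substituting these bounds into (11) proves (5). □

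## C Proof of Lemma 3.3

We keep the normalization of Appendix B, with the nearest minimizer to $\theta$ at the origin. Let $x_t$ and $x'_t$ be the runs started at $0$ and at $\theta$, and put $\delta_t=x'_t-x_t$. By Assumption 2.2, $\|\delta_t\|\le C\|\theta\|$, and $\delta_t$ moves by at most $C\|\theta\|/r$ in a cycle.

Let $\varphi_i(\delta)=\nabla f_{\xi_i}(\delta)-g_i$. These maps are $1$-Lipschitz, vanish at $0$, and have average $\nabla F$. By Assumption 2.4,

$$\|\nabla f_{\xi_i}(x_t+\delta_t)-\nabla f_{\xi_i}(x_t)-\varphi_i(\delta_t)\|\le H\|x_t\|\|\delta_t\|.$$

Also $\sum_t\eta_t\|x_t\|\le C\sigma/r$ by (8). So the value $\Delta_k$ of $\delta_t$ at the start of cycle $k$ satisfies

$$\Delta_k=\theta-\sum_{l<k}b_l\nabla F(\Delta_l)-\frac1n\sum_i\sum_{l<k}\big(U_{l+1}(i)-U_l(i)\big)\varphi_i(\Delta_l)+\mathcal O\Big(\frac{\chi\|\theta\|}r\Big).$$

By summation by parts and Lemma 3.1(a), the term containing $U$ has norm at most $C\|\theta\|\log^3r/r$.

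Let $\gamma$ solve $\gamma'=-\nabla F(\gamma)$ with $\gamma(0)=\theta$, and put $s_k=\sum_{l<k}b_l$. Then

$$\gamma(s_k)=\theta-\sum_{l<k}b_l\nabla F(\gamma(s_l))+\mathcal O(\|\theta\|/r).$$

Gronwall's inequality gives $\|\Delta_r-\gamma(s_r)\|\le C\chi\|\theta\|\log^3r/r$. For a suitable $r_0\ge2$ of the stated size, this is at most $\|\theta\|/(8\kappa)$ for all $r\ge r_0$.

By Assumption 2.1, the upper right derivative of $\mathrm{dist}^2(\gamma(s))$ is at most $-\mathrm{dist}^2(\gamma(s))/\kappa$. Since $s_r\ge1$,

$$\mathrm{dist}(\gamma(s_r))\le e^{-1/(2\kappa)}\|\theta\|\le\Big(1-\frac3{8\kappa}\Big)\|\theta\| .$$

Finally, $\Phi_r(\theta)=\Phi_r(0)+\Delta_r$ and $\|\theta\|=\mathrm{dist}(\theta)$. The triangle inequality completes the proof. □

## D Proof of Theorem 3.6

It suffices to build instances that are $100$-smooth, have a $\frac12$-strongly convex average minimized at $0$, satisfy $\|\nabla f_i(0)\|\le\frac32$, and start at distance one. The general case follows by replacing $f_i(\theta)$ with $2\mu a^2f_i(\theta/a)$, where $a=\min\{D,\sigma/(3\mu)\}$. A rate $\eta$ in the original units corresponds to the rate $2\mu\eta$ in the normalized ones.

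**The instance.** Call a step *long* if its normalized rate exceeds $1/100$. Original rates at most $1/L$ are never long. We choose one *special* device below and call the other $n-1$ devices *active*.

In the order of the list, give $s_i=1$ to the first $\lfloor(n-1)/2\rfloor$ active devices. Give the others the common negative value for which $\sum s_i=0$. Then $\frac12\le|s_i|\le1$.

Write $\theta=(x,y,z)$ and $\rho=\sqrt{x^2+y^2}$, and start at $(0,0,1)$. Define

$$p_i(x,y)=x^2+4y^2+s_ix(1+y)+\delta\psi(x,y),\qquad\psi=y\rho,$$

with $\delta=0$ for part (a) and $\delta=\frac14$ for part (b). The function $\psi$ has a $3$-Lipschitz gradient, and $\|\nabla\psi\|\le2\rho$ and $\psi_y\ge\rho$. So $p_i$ is $1$-strongly convex and $9$-smooth.

- If there is no long step, the last device in the list is special and holds the zero function. The active devices hold $p_i+4z^2$. This instance does not depend on the rates.
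- Otherwise, let the last long step have rate $1/b$, so that $0<b<100$. The device taking that step is special and holds $\frac b2(y^2+z^2)-z$. The active devices hold $p_i+4z^2+z/(n-1)$.

Both instances have the required parameters. In the first case set $b=0$.

From now on we consider only the steps after the last long step, or all steps if there is none. We may assume $\|\theta^K\|\le1/200$, since otherwise both claims hold.

**The active devices must be used.** Let $\lambda_t=1-8\eta_t$ for an active step and $\lambda_t=1-b\eta_t$ for a special step. The weights $W_t=\prod_{t'>t}\lambda_{t'}$ lie in $[0,1]$ and are nondecreasing. We claim that

$$\sum_{t\text{ active}}W_t\eta_t\ge m_0:=\frac1{116}.\tag{13}$$

If there is no long step, the sum equals $(1-z^K)/8$, and the claim follows.

Otherwise, the last long step sets $\zeta=1-bz$ to zero. A later special step multiplies $\zeta$ by $\lambda_t$. An active step maps it to $\lambda_t\zeta+(8+\frac b{n-1})\eta_t$. At the end $\zeta\ge\frac12$, and $8+\frac b{n-1}\le58$. This proves (13).

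**A one-sided quantity.** Let $Z=x^2-y^2-2y$. At the first step under consideration we have $y=0$, so $Z\ge0$. A special step fixes $x$ and multiplies $y$ by $\lambda_t$, which gives $Z_{t+1}\ge\lambda_tZ_t$.

For an active step, $\nabla Z$ is orthogonal to the gradient of $x(1+y)$. Expanding the quadratic $Z$ exactly, with $(x,y)=(x_t,y_t)$, gives

$$\begin{aligned}Z_{t+1}={}&(1-8\eta_t)Z_t+\eta_t(4x^2+8y^2)+2\delta\eta_t\big[(1+y)\psi_y-x\psi_x\big]\\&+(x_{t+1}-x_t)^2-\eta_t^2(8y+s_ix+\delta\psi_y)^2 .\end{aligned}$$

The bracket is at least $\rho-2\rho^2$, and the last square is at most $81\rho^2$. Since $\eta_t\le1/100$ and $\delta\le\frac14$,

$$Z_{t+1}\ge\lambda_tZ_t+J_t,\qquad J_t:=2\eta_t\rho_t^2+2\delta\eta_t\rho_t+(x_{t+1}-x_t)^2 .$$

Unrolling this inequality, we obtain

$$J:=\sum_{t\text{ active}}W_tJ_t\le Z(\theta^K)\le3\|\theta^K\| .\tag{14}$$

It remains to bound $J$ from below. We use $|\partial_xp_i-s_i|\le3\rho$ and $3\rho\le\frac14+9\rho^2$.

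**The cost of finitely many steps.** Every active step satisfies $|x_{t+1}-x_t|\ge\eta_t/4-9\eta_t\rho_t^2$. There are at most $nEK$ steps. By (13) and Cauchy–Schwarz,

$$m_0/4\le\sqrt{nEK\,J}+5J .$$

Hence $J\ge c/(nEK)$.

**The cost of finitely many cycles.** For $0<u\le1$, let $\varphi(x)=u\arctan(x/u)$. Then

$$|\varphi|\le\frac{\pi u}2,\qquad|\varphi''|\le\frac1u,\qquad0\le1-\varphi'(x)\le\min\Big\{1,\frac{x^2}{u^2},\frac{|x|}{2u}\Big\}.$$

For an active step on device $i$, Taylor's formula gives

$$\begin{aligned}\operatorname{sgn}(s_i)\big(\varphi(x_t)-\varphi(x_{t+1})\big)&\ge\frac{\eta_t}4-9\eta_t\rho_t^2-\frac{\eta_t}2\big(1-\varphi'(x_t)\big)-\frac{(x_{t+1}-x_t)^2}{2u}\\&\ge\frac{\eta_t}4-\frac{5J_t}{u^q},\end{aligned}\tag{15}$$

where $q=2$ if $\delta=0$ and $q=1$ if $\delta=\frac14$.

The active steps split into at most $2K$ consecutive runs on which the sign of $s_i$ is constant, and special steps do not move $x$. Since $W_t$ is nondecreasing and at most one, summation by parts shows that

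$$\Big|\sum_{t\in\text{run}}W_t\big(\varphi(x_t)-\varphi(x_{t+1})\big)\Big|\le\pi u$$

for each run. Multiplying (15) by $W_t$ and summing over the active steps,

$$\frac{m_0}4-\frac{5J}{u^q}\le2\pi Ku .$$

The choice $u=m_0/(16\pi K)$ gives $J\ge c/K^q$. Combining the two lower bounds on $J$ with (14) proves both parts. □
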